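# AN OPTIMAL RANDOMIZED DERIVATIVE-FREE PROJECTION ALGORITHM FOR LIPSCHITZ EQUATIONS THAT ARE STRONGLY MONOTONE TOWARDS THE NEAREST SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Muangchoo (2021) proved that a derivative-free projection method converges for Lipschitz equations satisfying a monotonicity inequality at every solution. We require the inequality only at the nearest solution, with a modulus σ > 0. That method can then fail in the plane, whatever its parameters. Let L be the Lipschitz constant and κ = L/σ. For large κ, small relative tolerance ε and unrestricted dimension, we prove that the optimal number of evaluations is Θ(κ² ln(1/ε)) for deterministic methods and Θ(κ^{4/3} ln(1/ε)) for randomized methods. A new projection algorithm, which uses L and σ, attains the second bound. The lower bounds use nonconvex solution sets and cover all methods, including those that evaluate derivatives.

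**Keywords:** nonlinear equations, projection method, restricted secant inequality, lower bound, randomized algorithm

---

## 1. INTRODUCTION

This article is about the number of evaluations needed to solve

$$T(k)=0,\quad k\in\Lambda, \tag{1}$$

where $\Lambda\subseteq\mathbb R^n$ is closed and convex and $T:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $L$. We write $\Lambda^*$ for the solution set and $d(k)$ for the distance from $k$ to $\Lambda^*$.

Many derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter (1999). For one of them, called EHSMR, Muangchoo (2021) proved that $\liminf\|T(k_t)\|=0$, provided that $\Lambda^*\neq\emptyset$ and

$$T(k)^\top(k-k^*)\ge0\quad\text{for all }k\in\mathbb R^n\text{ and all }k^*\in\Lambda^*. \tag{2}$$

Condition (2) forces $\Lambda^*$ to be convex. Indeed, the points of $\Lambda$ that satisfy the inequality for all $k$ form a convex set, and each is a zero of $T$ by continuity. Yet curved sets of zeros appear in the first test problem of that paper. Its leading term $4(\|k\|^2-1/4)k$ vanishes on a sphere, and satisfies the inequality for the nearest point of the sphere but not for all its points.

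It is therefore natural to ask whether the nearest solution is enough. Without a modulus it is not, because the problem then contains an exhaustive search (Remark 4). We study the condition

$$T(k)^\top(k-k^*)\ge\sigma\|k-k^*\|^2\quad\text{whenever }k^*\in\Lambda^*\text{ is nearest to }k\in\mathbb R^n, \tag{3}$$

where $\sigma>0$, and we put $\kappa=L/\sigma$. For gradients, (3) is the restricted secant inequality (Zhang & Yin, 2013). For general mappings it is known as quasi-strong monotonicity (Beznosikov et al., 2023).

Under (3), the forward step method reaches relative accuracy $\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ evaluations (Guille-Escuret et al., 2022; Beznosikov et al., 2023). If the solution is unique, the extragradient method needs only $O(\kappa\ln(1/\varepsilon))$ (Gorbunov et al., 2022). This is also the order of the lower bound for strongly monotone problems (Zhang et al., 2022). The closest result to ours is due to Guille-Escuret et al. (2022), who proved that the forward step is optimal when Lipschitz continuity is replaced by $\|T(k)\|\le L\,d(k)$. Their examples have a unique solution, so they cannot give that bound for Lipschitz mappings. To our knowledge, nothing between $\kappa$ and $\kappa^2$ was known in the Lipschitz case.

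In this paper, we close the gap. For large $\kappa$, small $\varepsilon$ and unrestricted $n$, the optimal numbers of evaluations are

$$\Theta\big(\kappa^2\ln(1/\varepsilon)\big)\ \text{(deterministic)},\qquad \Theta\big(\kappa^{4/3}\ln(1/\varepsilon)\big)\ \text{(randomized)}. \tag{4}$$

Thus no deterministic choice of direction, spectral parameter or line search improves on the forward step by more than a constant factor, whereas randomization lowers the exponent.

The reason is that (1) can encode the integration of a Lipschitz function over an interval of length $\kappa$. With $N$ samples, the classical integration errors are of order $\kappa^2/N$ for deterministic rules and $\kappa^2/N^{3/2}$ for randomized rules (Bakhvalov, 1959; Novak, 1988). We borrow the use of bump functions from that theory, and the idea of revealing blocks one at a time from lower bounds in optimization (Carmon et al., 2020). The main new step is the encoding, which must preserve (3) at every point without disclosing the solution set.

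Section 2 describes the algorithm, and Section 3 establishes its convergence and complexity. Section 4 contains the counterexample for EHSMR and the lower bounds. Section 5 concludes.

## 2. ALGORITHM

Let $P_\Lambda$ denote the Euclidean projection onto $\Lambda$, which is nonexpansive, and let $T_t=T(k_t)$. We first recall EHSMR. Its directions are $g_0=-T_0$ and, after simplifying the hybrid parameter,

$$g_t=-\Big(c+\frac{\|T_t-T_{t-1}\|}{\|g_{t-1}\|}\Big)T_t+\frac{\max\{0,\|T_t\|^2-|T_t^\top T_{t-1}|\}}{\|g_{t-1}\|^2}\,g_{t-1},\qquad c>0. \tag{5}$$

Backtracking from a fixed initial step finds $v_t=k_t+\alpha_tg_t$ with $-T(v_t)^\top g_t\ge\mu\alpha_t\|g_t\|^2$, where $\mu>0$. This is the sign used in the proofs of Muangchoo (2021). Then, for a fixed $x\in(0,2)$,

$$k_{t+1}=P_\Lambda\Big[k_t-x\,\frac{T(v_t)^\top(k_t-v_t)}{\|T(v_t)\|^2}\,T(v_t)\Big]. \tag{6}$$

Under (3), the points $k_t$ and $v_t$ may have different nearest solutions, and the usual analysis of (6) breaks down. Our method instead follows the flow

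$$X'(s)=-U(X(s)),\qquad X(0)=k,\qquad U:=T/L, \tag{7}$$

for one unit of time, without bias.

For an integer $m\ge1$, put $h=1/m$ and $y_0=k$. Draw $\tau_0,\dots,\tau_{m-1}$ independently and uniformly from $[0,1]$, and set

$$v_i=y_i-\tau_ihU(y_i),\qquad y_{i+1}=y_i-hU(v_i),\qquad \Phi_m(k):=y_m. \tag{8}$$

This costs $2m$ evaluations. It is the randomized Runge–Kutta scheme studied by Heinrich and Milla (2008), Daun (2011) and Kruse and Wu (2017). Luo et al. (2026) use random midpoints for root-finding under other assumptions. We remove the bias of (8) with the random level technique of McLeish (2011) and Rhee and Glynn (2015).

**Definition 1**

A *method* is given $n,\Lambda,L,\sigma,\varepsilon$, a point $k_0\in\Lambda$ and a bound $R\ge d(k_0)$. It evaluates $T$ at adaptively chosen points of $\mathbb R^n$, and all other computation is free. It *succeeds* if it returns $\hat k\in\Lambda$ with

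$$\|T(\hat k)\|\le\varepsilon LR. \tag{9}$$

The deterministic complexity is the least evaluation budget with which some deterministic method succeeds on every problem satisfying Assumption 1 below, in every dimension. The randomized complexity requires success with probability at least $1/2$ on every such problem.

**Algorithm 1**

**Input.** A point $k_0\in\Lambda$ and the constants $L,\sigma$. Put $M=\lceil14\kappa^{1/3}\rceil$ and $t=0$.

**Step 1.** Draw an integer $\ell\ge1$ with $\Pr(\ell=i)=3\cdot4^{-i}$.

**Step 2.** Using three fresh runs of (8), compute

$$Z_t=\Phi_M(k_t)+\frac{4^\ell}{3}\Big(\Phi_{2^\ell M}(k_t)-\Phi_{2^{\ell-1}M}(k_t)\Big). \tag{10}$$

**Step 3.** Put $k_{t+1}=P_\Lambda[Z_t]$.

**Step 4.** Increase $t$ by one and go to Step 1.

## 3. GLOBAL CONVERGENCE

The analysis uses the following hypotheses.

**Assumption 1**

(i) $\Lambda^*\ne\emptyset$.

(ii) $T$ is $L$-Lipschitz on $\mathbb R^n$.

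(iii) Condition (3) holds with $0<\sigma\le L$.

Assumption 1 is in force throughout this section. It implies $\|U(k)\|\le d(k)$. For a random vector $Y$ we write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. In Lemmas 1–3, $X$ solves (7) and $D=d(k)$.

**Lemma 1**

For $s\in[0,1]$ we have $d(X(s))\le e^{-s/\kappa}D$. Both $X$ and $U\circ X$ are $D$-Lipschitz on $[0,1]$.

**Proof.** The function $d(X(\cdot))^2$ is Lipschitz on $[0,1]$. Let $s$ be an interior point where it is differentiable, and let $k^*$ be a solution nearest to $X(s)$. The nonnegative function $\|X(\cdot)-k^*\|^2-d(X(\cdot))^2$ vanishes at $s$, so its derivative there is zero. By (3),

$$\frac{d}{ds}\,d(X(s))^2=-2U(X(s))^\top(X(s)-k^*)\le-\frac2\kappa\,d(X(s))^2.$$

This proves the first claim. The second follows from $\|X'\|=\|U(X)\|\le d(X)\le D$. ∎

**Lemma 2**

For every $m\ge1$, $\ \|\Phi_m(k)-X(1)\|_2\le8m^{-3/2}D$.

**Proof.** The order $3/2$ is known (Kruse & Wu, 2017). We give the argument to obtain the factor $D$. Put $r_i=y_i-X(ih)$, $s_i=(i+\tau_i)h$ and

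$$\Delta_i=\int_{ih}^{(i+1)h}U(X(s))\,ds-hU(X(s_i)).$$

The $\Delta_i$ are independent with mean zero, and $\|\Delta_i\|\le Dh^2/2$ by Lemma 1. Moreover,

$$r_{i+1}=r_i+\Delta_i-h\big[U(v_i)-U(X(s_i))\big],\qquad \|v_i-X(s_i)\|\le2\|r_i\|+Dh^2/2.$$

Summing over $i$ gives, for $j\le m$,

$$\|r_j\|_2\le\frac{\sqrt m\,Dh^2}{2}+\frac{mDh^3}{2}+2h\sum_{i<j}\|r_i\|_2\le Dh^{3/2}+2h\sum_{i<j}\|r_i\|_2.$$

By induction, $\|r_m\|_2\le(1+2h)^mDh^{3/2}\le8Dh^{3/2}$. ∎

**Lemma 3**

Given $k_t=k$, the vector (10) satisfies

$$\mathbb EZ_t=X(1),\qquad \|Z_t-X(1)\|_2^2\le\frac{D^2}{4\kappa}. \tag{11}$$

Its expected cost is $11M$ evaluations.

**Proof.** Put $B=8M^{-3/2}D$. By Lemma 2, the second term of (10) has second moment at most

$$\sum_{i\ge1}\frac{4^i}{3}\,8^{-i}(1+\sqrt8)^2B^2\le5B^2.$$

Its mean is a telescoping series, so $\mathbb EZ_t=\lim_{i\to\infty}\mathbb E\Phi_{2^iM}(k)=X(1)$. Also,

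$$\|Z_t-X(1)\|_2\le(1+\sqrt5)B\le26M^{-3/2}D,$$

and $26^2/14^3<1/4$. The expected cost is $2M+3M\,\mathbb E2^\ell=11M$. ∎

**Theorem 1**

Under Assumption 1, the iterates of Algorithm 1 converge almost surely to a solution of (1), and

$$\mathbb E\,d(k_t)^2\le\Big(1-\frac1{2\kappa}\Big)^td(k_0)^2. \tag{12}$$

For $0<\varepsilon\le1/2$, a budget of $O(\kappa^{4/3}\ln(1/\varepsilon))$ evaluations gives $d(\hat k)\le\varepsilon R$, and hence (9), with probability at least $1/2$.

**Proof.** Condition on $k_t=k$, and let $k^*$ be a solution nearest to $X(1)$. Since $k^*\in\Lambda$, we have $d(k_{t+1})\le\|Z_t-k^*\|$. Lemma 1 and (11) give

$$\mathbb E\,d(k_{t+1})^2\le\|X(1)-k^*\|^2+\|Z_t-X(1)\|_2^2\le\Big(e^{-2/\kappa}+\frac1{4\kappa}\Big)D^2.$$

As $e^{-2/\kappa}\le1-3/(4\kappa)$ for $\kappa\ge1$, inequality (12) follows.

Under the same conditioning, $\mathbb E\|k_{t+1}-k_t\|\le\mathbb E\|Z_t-k\|\le2D$. By (12), the sum $\sum_t(\|k_{t+1}-k_t\|+d(k_t))$ has finite expectation. So $k_t$ converges almost surely to a point of the closed set $\Lambda^*$.

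Finally, take $t=\lceil2\kappa\ln(4/\varepsilon^2)\rceil$. Return $k_t$, unless computing it would take more than $44Mt$ evaluations, in which case return $k_0$. By Markov's inequality, exceeding this budget and having $d(k_t)>\varepsilon R$ each have probability at most $1/4$. ∎

**Remark 1**

The known deterministic upper bound in (4) comes from $k^+=P_\Lambda[k-\sigma L^{-2}T(k)]$. For $k^*$ nearest to $k$,

$$d(k^+)^2\le\|k-k^*-\sigma L^{-2}T(k)\|^2\le(1-\kappa^{-2})\,d(k)^2.$$

**Remark 2**

Examples that match (4) must have nonconvex solution sets. Suppose that $\Lambda^*$ is convex and $k\notin\Lambda^*$. Let $v$ be the fixed point of the contraction $v\mapsto k-U(v)/2$, and let $v^*$ be its nearest solution. Then $v\notin\Lambda^*$, and the supporting hyperplane at $v^*$ gives

$$d(k)\ge\frac{(k-v^*)^\top(v-v^*)}{d(v)}\ge\Big(1+\frac1{2\kappa}\Big)d(v).$$

Since $\|k-v\|\le d(v)/2$, applying the contraction $\lceil\log_2(2\kappa)\rceil$ times to $k$ gives a point within $d(v)/(4\kappa)$ of $v$. Its projection onto $\Lambda$ is within $(1-1/(6\kappa))d(k)$ of $\Lambda^*$. Hence $O(\kappa\ln(2\kappa)\ln(1/\varepsilon))$ evaluations suffice in the convex case.

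## 4. LOWER BOUNDS

We first construct a mapping whose zeros form a curve. Away from the curve, one evaluation reveals only one value of a function $f$, while the position of the curve is an integral of $f$.

Throughout this section, $\eta=10^{-4}$ and $0<\nu\le\eta^2$. Constants have not been optimized.

**Definition 2**

A function $f:\mathbb R\to\mathbb R^p$ is *admissible* if it is $\eta$-Lipschitz and, with $\gamma(s)=\int_0^\infty e^{-\nu\tau}f(s-\tau)\,d\tau$,

$$\|f(s)\|\le\eta,\qquad\|\gamma(s)\|\le1,\qquad|\gamma(s)^\top f(s)|\le\nu\qquad\text{for all }s. \tag{13}$$

For such $f$ we have $\gamma'=f-\nu\gamma$, so $\|\gamma'\|\le2\eta$. Let $\Gamma\subset\mathbb R\times\mathbb R^p$ be the graph of $\gamma$. Let $\chi(\tau)=\min\{1,\max\{0,\tau\}\}$. For $y=(s,z)$, put

$$\rho(y)=\|z-\gamma(s)\|,\qquad a(y)=\chi(2-32\rho(y)),\qquad w(y)=\chi(4-\|z\|).$$

Thus $a=1$ when $\rho\le1/32$, and $a=0$ when $\rho\ge1/16$.

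For $\|z\|\le4$, the contraction principle gives a unique $\bar s=\bar s(y)$ with

$$\bar s=s+z^\top f(\bar s). \tag{14}$$

For these $y$, put $F(y)=(-1,\ \nu z-f(\bar s))$. Let $\Pi_r$ be the projection onto the ball of radius $r$ about $0$ in $\mathbb R^p$, and extend $F$ by $F(s,z)=F(s,\Pi_4z)$. Define

$$G(y)=(0,\ z-\Pi_2z),\qquad H(y)=a(y)\,(0,\ z-\gamma(s))+(1-a(y))\,w(y)F(y). \tag{15}$$

Both mappings vanish on $\Gamma$, and $G$ is 1-Lipschitz.

**Lemma 4**

Let $f$ be admissible. Then $\|H\|\le2$, and $H$ is Lipschitz with an absolute constant $C_0$. If $y^*\in\Gamma$ is nearest to $y=(s,z)$, then:

(a) $\rho(y)/2\le\|y-y^*\|\le\rho(y)$.

(b) The numbers $G(y)^\top(y-y^*)$ and $H(y)^\top(y-y^*)$ are nonnegative. The first is at least $\frac\nu4\|y-y^*\|^2$ if $\|z\|\ge3$. The second is at least $\frac\nu4\|y-y^*\|^2$ if $\|z\|\le3$.

(c) If $\rho(y)\ge1/32$, then $\|G(y)+H(y)\|\ge1/100$.

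**Proof.** For two points with $\|z\|,\|z'\|\le4$, equation (14) gives

$$(1-4\eta)|\bar s-\bar s'|\le|s-s'|+\eta\|z-z'\|.$$

In (15) we may replace $z-\gamma(s)$ by $\Pi_1(z-\gamma(s))$ without changing $H$. Every factor in $H$ is then bounded and Lipschitz with absolute constants. Since $\|F\|\le2$, we also get $\|H\|\le2$.

(a) Write $y^*=(s^*,\gamma(s^*))$ and $q=z-\gamma(s^*)$. The first-order condition for a nearest point is

$$s^*-s=q^\top\gamma'(s^*)=q^\top\big(f(s^*)-\nu\gamma(s^*)\big). \tag{16}$$

Hence $|s-s^*|\le2\eta\|q\|$ and $\|\gamma(s)-\gamma(s^*)\|\le4\eta^2\|q\|$. It follows that

$$\|q\|\le\|y-y^*\|\le\rho(y)\le2\|q\|,\qquad\|y-y^*\|^2\le2\|q\|^2,\qquad(z-\gamma(s))^\top q\ge\tfrac12\|q\|^2. \tag{17}$$

(b) If $\|z\|\le2$, then $G(y)=0$. Otherwise $G(y)^\top(y-y^*)\ge(\|z\|-2)(\|z\|-1)>0$. For $\|z\|\ge3$ this is at least $(\|z\|+1)^2/8\ge\|q\|^2/8$. With (17), the claims for $G$ follow.

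Now let $\|z\|\le4$, so that $\|q\|\le5$. By (16),

$$F(y)^\top(y-y^*)=(s^*-s)+(\nu z-f(\bar s))^\top q=\nu\|q\|^2+\big(f(s^*)-f(\bar s)\big)^\top q.$$

Equation (16) can also be written as

$$s^*=s+z^\top f(s^*)-\gamma(s^*)^\top f(s^*)-\nu q^\top\gamma(s^*).$$

Subtracting (14) and using (13), we find $|s^*-\bar s|\le4\eta|s^*-\bar s|+6\nu$. Thus $|s^*-\bar s|\le7\nu$. If $a(y)<1$, then (17) gives $\|q\|>1/64>14\eta$, and so

$$F(y)^\top(y-y^*)\ge\nu\|q\|^2-7\eta\nu\|q\|\ge\tfrac\nu2\|q\|^2.$$

This covers every point at which $(1-a)w\neq0$. Together with (17), it shows that, for all $y$,

$$H(y)^\top(y-y^*)\ge\big(a+(1-a)w\big)\,\tfrac\nu4\|y-y^*\|^2.$$

Since $w=1$ for $\|z\|\le3$, part (b) follows.

(c) The first coordinate of $G+H$ is $-(1-a)w$, so we may assume $(1-a)w<1/4$. Then $a>1/2$ or $w<1/2$. The $z$-component of $F$ has norm at most $5\eta$.

If $a>1/2$, then $\|z\|<2$ and $G=0$, so $\|G+H\|\ge1/64-5\eta>1/100$. If $w<1/2$, then $\|z\|>7/2$ and $a=0$, so $\|G+H\|\ge3/2-5\eta$. ∎

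**Theorem 2**

Fix any parameters of EHSMR, with stopping tolerance below 1. There is a mapping $T$ on $\Lambda=\mathbb R^2$ that satisfies Assumption 1 and for which EHSMR, started at $0$, has $\|T(k_t)\|=1$ for all $t$. The constant $L$ is absolute, and $\sigma$ depends on the parameters.

**Proof.** First run EHSMR on the constant mapping $(-1,0)$. By (5), $g_t=(c,0)$ for $t\ge1$. From $t=1$ onwards, successive iterations are therefore translates of one another by a fixed vector $(P,0)$ with $P>0$. So all evaluation points, including rejected trial points, have the form $(s,0)$ with $s$ in a set $A$ made up of finitely many residue classes modulo $P$.

Let $\varphi$ be the $P$-periodic function that forms a tent of height 1 between any two consecutive points of $A$. Its mean is $1/2$. Take $p=1$ and $f=\nu\varphi$. For sufficiently small $\nu$, this function is admissible and

$$\gamma(s)\ge\frac{\nu P}{2}\sum_{m\ge1}e^{-m\nu P}\ge\frac14.$$

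By Lemma 4, $T=G+H$ satisfies Assumption 1 with $\Lambda^*=\Gamma$, $L=1+C_0$ and $\sigma=\nu/4$.

At $(s,0)$ with $s\in A$, we have $a=0$, $w=1$, $G=0$ and $\bar s=s$. Thus $T(s,0)=(-1,0)$, and EHSMR makes the same run on $T$ as on the constant mapping. ∎

To obtain the factor $\ln(1/\varepsilon)$, we join $J$ copies at decreasing scales. Let $f_1,\dots,f_J$ be admissible, with associated $\gamma_j,\Gamma_j,\rho_j,a_j,F_j,H_j$. Let $n=J(p+1)$ and $\Lambda=\mathbb R^n$. Write $k=(k^1,\dots,k^J)$ and $y^j=(s^j,z^j)=2^jk^j$. The blocks of $T$ are

$$T^j(k)=2^{-j}\big[G(y^j)+b_j(k)H_j(y^j)\big],\qquad b_j(k)=\prod_{i<j}a_i(y^i). \tag{18}$$

The *depth* of $k$ is the largest $j\in\{0,\dots,J\}$ such that $\rho_i(y^i)\le1/16$ for all $i\le j$.

**Lemma 5**

The mapping (18) satisfies Assumption 1 with an absolute constant $L=L_0$ and with $\sigma=10^{-5}\nu$. Moreover, $d(0)\le1$, and $\|T(k)\|\ge2^{-J}/100$ whenever $k$ has depth less than $J$.

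**Proof.** Each $a_i$ is 64-Lipschitz and takes values in $[0,1]$. Therefore

$$\|T^j(k)-T^j(\tilde k)\|\le(1+C_0)\|k^j-\tilde k^j\|+128\sum_{i<j}2^{i-j}\|k^i-\tilde k^i\|.$$

Young's convolution inequality gives the Lipschitz constant $L_0=C_0+129$.

The mapping vanishes on $S=\prod_j2^{-j}\Gamma_j$, and $S$ contains a point of norm at most 1. Let $k^*\in S$ be nearest to $k$. Each block of $k^*$ is then nearest to the corresponding block of $k$. Put $D_j=\|k^j-k^{*j}\|$.

Call $j$ *good* if $b_j(k)=1$ or $\|z^j\|\ge3$. By Lemma 4(b), a good block contributes at least $\nu D_j^2/4$ to $T(k)^\top(k-k^*)$, and the other blocks contribute nonnegative amounts.

If $\rho_j(y^j)\le1/32$ for all $j$, every block is good. Otherwise, let $i$ be the first index with $\rho_i(y^i)>1/32$. Then $b_j(k)=1$ for $j\le i$, and $D_i\ge2^{-i}/64$ by Lemma 4(a). A block that is not good has $j>i$ and $D_j\le4\cdot2^{-j}$. Hence

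$$\sum_{j\text{ not good}}D_j^2\le\frac{16}{3}\,4^{-i}\le22000\,D_i^2.$$

In both cases,

$$T(k)^\top(k-k^*)\ge\frac{\nu}{4\cdot22001}\|k-k^*\|^2\ge10^{-5}\nu\|k-k^*\|^2.$$

This proves both $\Lambda^*=S$ and (3).

If $k$ has depth less than $J$, the index $i$ exists, and Lemma 4(c) gives $\|T^i(k)\|\ge2^{-i}/100$. ∎

We now specify the functions $f_j$. For an integer $K$, divide $\mathbb R$ into cells $[mh,(m+1)h)$ of length $h=1/(\nu K)$. The *label* of a cell is the residue of $m$ in $\{1,\dots,K\}$. Let $\varphi_l$ be the symmetric tent of height 1 on each cell with label $l$, and zero elsewhere. It has period $1/\nu$, and its integral over a period is $h/2$. Consequently, $\psi_l(s)=\int_0^\infty e^{-\nu\tau}\varphi_l(s-\tau)\,d\tau$ satisfies

$$\frac h4<\frac{h}{2(e-1)}\le\psi_l(s)\le\frac{eh}{2(e-1)}<h. \tag{19}$$

For coefficients $u_1,\dots,u_K\in\mathbb R^p$, take

$$f=\sum_l\varphi_lu_l,\qquad\text{so that}\qquad\gamma=\sum_l\psi_lu_l. \tag{20}$$

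The Lipschitz constant of $f$ is at most $2\nu K\max_l\|u_l\|$. We use two families, both with $K>10^7$.

**Problem 1** (for deterministic methods)

Let $K=\lfloor\eta/(2\nu^2)\rfloor$ and $p=\lceil16\ln K\rceil$. Each $u_l$ is either $0$ or $\nu u$, for one unit vector $u$.

The Lipschitz constant is at most $2\nu^2K\le\eta$. Also $\|f\|\le\nu$ and $\|\gamma\|\le Kh\nu=1$. So $f$ is admissible.

**Problem 2** (for randomized methods)

Let $K=p=\lfloor(\eta/(2\nu^2))^{2/3}\rfloor$. Put $u_l=\xi_l\nu\sqrt K\,e_l$, where $\xi_l\in\{-1,1\}$ and $e_l$ is the $l$th coordinate vector.

The Lipschitz constant is at most $2\nu^2K^{3/2}\le\eta$. Also,

$$\|f\|^3\le\nu^3K^{3/2}\le\eta^3,\qquad\|\gamma\|^2\le K^2h^2\nu^2=1,\qquad|\gamma^\top f|\le h\nu^2K=\nu.$$

So $f$ is admissible.

Let $T_{[j]}$ be the mapping obtained from (18) by replacing $H_j$ with $wF_j$, and $H_i$ with $0$ for all $i>j$.

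**Lemma 6**

Suppose that each $f_j$ comes from Problem 1 or Problem 2. Then $T=T_{[j]}$ on the open set of points of depth less than $j$. In a neighbourhood of any point $k$, the mapping $T_{[j]}$ is determined by $f_1,\dots,f_{j-1}$ and three coefficients of $f_j$. These belong to the cell containing $s^j$ and its two neighbours.

**Proof.** A point has depth less than $j$ exactly when $\rho_i(y^i)>1/16$ for some $i\le j$. This is an open condition, and it implies $a_i(y^i)=0$. Thus $b_m=0$ for all $m>i$, and if $i=j$ we also have $H_j=wF_j$. This proves the first claim.

The mapping $T_{[j]}$ does not involve $f_{j+1},\dots,f_J$, and it involves $f_j$ only through (14) and $f_j(\bar s)$. Since $f_j$ vanishes at the ends of the cells, $\|f_j\|\le\eta h/2$. The unique solution of (14) therefore lies within $2\eta h$ of $s^j$, which proves the second claim. ∎

**Theorem 3**

There are absolute constants $c_0,\kappa_0,\varepsilon_0>0$ such that the following statements hold for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, with $\Lambda=\mathbb R^n$.

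(a) In some dimension $n=O(\ln\kappa\,\ln(1/\varepsilon))$, every deterministic method with at most $c_0\kappa^2\ln(1/\varepsilon)$ evaluations fails on some problem satisfying Assumption 1.

(b) In some dimension $n=O(\kappa^{4/3}\ln(1/\varepsilon))$, every randomized method with at most $c_0\kappa^{4/3}\ln(1/\varepsilon)$ evaluations has success probability at most $1/4$ on some problem satisfying Assumption 1.

Consequently, for these $\kappa$ and $\varepsilon$, the complexities in Definition 1 are given by (4).

**Proof.** By translation and scaling we may take $k_0=0$, $R=1$ and $L=L_0$. Put $\nu=10^5L_0/\kappa$, and choose $\kappa_0$ so that $\nu\le\eta^2$. Let $J$ be the largest integer with $2^{-J}>100L_0\varepsilon$. For small $\varepsilon_0$ we have $J=\Theta(\ln(1/\varepsilon))$. By Lemma 5, a successful output for (18) has depth $J$.

Consider a method with budget $N$. Treat its output as one more query, and repeat that query forever. Number the queries from 1. Put $t_0=1$, and let $t_j$ be the number of the first query of depth at least $j$, or $\infty$ if there is none. Then $t_0\le t_1\le\dots\le t_J$, and success requires

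$$t_J\le N+1. \tag{21}$$

*One stage.* Put $Q=\lfloor K/6\rfloor$. Fix $j$, the random choices of the method, and $f_1,\dots,f_{j-1}$. These data determine $t_{j-1}$ and all queries up to and including number $t_{j-1}$. This is clear for $j=1$. For $j>1$, the fixed functions decide whether a query has depth less than $j-1$. By Lemma 6, they also determine the answer to any such query.

Suppose that $t_{j-1}<\infty$. Form an auxiliary run by answering the $Q$ queries numbered $t_{j-1},\dots,t_{j-1}+Q-1$ with $T_{[j]}$. Denote their rescaled $j$th blocks by $(s_1,z_1),\dots,(s_Q,z_Q)$. By Lemma 6, this run reads at most $3Q\le K/2$ coefficients of $f_j$. Suppose that

$$\|z_m-\gamma_j(s_m)\|>1/16\qquad\text{for }m=1,\dots,Q. \tag{22}$$

Then all these queries have depth less than $j$. By Lemma 6 and induction on $m$, the true run agrees with the auxiliary run on them. Hence (22) implies $t_j\ge t_{j-1}+Q$, whatever $f_{j+1},\dots,f_J$ may be.

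*Proof of (a).* We use Problem 1. There are $K$ unit vectors in $\mathbb R^p$ whose pairwise angles are at least $\pi/3$. To see this, draw $K$ vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has inner product at least $1/2$ with probability at most $e^{-p/8}\le K^{-2}$, and there are fewer than $K^2$ pairs.

Choose $f_1,\dots,f_J$ in turn. If $t_{j-1}=\infty$, the remaining choices are arbitrary. Otherwise, carry out the auxiliary run with $f_j=0$. Keep $u_l=0$ for the coefficients that were read, and set $u_l=\nu u$ for the others. The auxiliary run is unchanged for every choice of $u$. By (19) and (20),

$$\gamma_j(s)=\beta(s)u,\qquad\beta(s)>\frac K2\cdot\frac h4\cdot\nu=\frac18.$$

If $\|z_m-\beta(s_m)u\|\le1/16$, then $z_m\neq0$ and the angle between $z_m$ and $u$ is less than $\pi/6$. Each $z_m$ therefore excludes at most one of our $K$ unit vectors. Since $Q<K$, some choice of $u$ satisfies (22).

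We obtain $t_J\ge1+JQ$. By (21), success requires $N\ge JQ=\Theta(\kappa^2\ln(1/\varepsilon))$.

*Proof of (b).* We use Problem 2, with all $JK$ signs independent and uniform. In the auxiliary run of stage $j$, condition on the coefficients read before its $m$th query. Then $(s_m,z_m)$ is fixed. At least $K/2$ signs of $f_j$ are unread, and they remain independent and uniform.

For unread $l$, the events $\xi_l(z_m)_l\le0$ are independent, and each has probability at least $1/2$. By (19), each of them implies

$$\big|(z_m-\gamma_j(s_m))_l\big|>\frac h4\,\nu\sqrt K=\frac1{4\sqrt K}.$$

By Hoeffding's inequality, at least $K/8$ of these events occur with probability at least $1-e^{-K/16}$. In that case $\|z_m-\gamma_j(s_m)\|^2>1/128>1/16^2$. Thus (22) fails with probability at most $Qe^{-K/16}\le1/8$.

Call stage $j$ *short* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+Q$. The expected number of short stages is at most $J/8$. By Markov's inequality, with probability at least $3/4$ fewer than $J/2$ stages are short, and then $t_J>1+JQ/2$.

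If $N\le JQ/2$, it follows from (21) that the success probability, averaged over the signs, is at most $1/4$. The same bound then holds for some fixed choice of signs. Here $JQ/2=\Theta(\kappa^{4/3}\ln(1/\varepsilon))$.

In both parts, $n=J(p+1)$ has the stated order. Theorem 1 and Remark 1 supply the matching upper bounds. ∎

**Remark 3**

Lemma 6 describes $T$ in a whole neighbourhood of each query. The proof of Theorem 3 is therefore unchanged if a query also returns all derivatives of $T$ that exist there, or its generalized Jacobian. The lower bounds thus apply to Newton and Levenberg–Marquardt methods.

**Remark 4**

A positive modulus in (3) is needed for any bound independent of the dimension. For a unit vector $u\in\mathbb R^p$, let $T(s,z)=(\min\{\|z-u\|,1/2\},\,0)$. This mapping is 1-Lipschitz, its zeros form a line, and (3) holds with $\sigma=0$. Choose $u$ uniformly from $K=\lfloor e^{p/16}\rfloor$ unit vectors with pairwise angles at least $\pi/3$. The sets $\{\|z-u\|<1/2\}$ are disjoint, and $T=(1/2,0)$ outside the chosen one. So $N$ evaluations yield a residual below $1/2$ with probability at most $(N+1)/K$.

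## 5. CONCLUSION

The convergence theorem for EHSMR does not extend from every solution to the nearest solution, even in the plane and with a positive modulus. For Lipschitz equations under (3), with large $\kappa$, small $\varepsilon$ and unrestricted dimension, the forward step has the optimal order among deterministic methods. Algorithm 1 lowers the factor $\kappa^2$ to $\kappa^{4/3}$, which is optimal among randomized methods. Our hard problems have unbounded, nonconvex solution sets and growing dimension. We have not determined the complexity in a fixed dimension, or when the diameter of $\Lambda$ is comparable to $R$.
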